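\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Piv}{\mathsf{Piv}}
\newcommand{\Tri}{\mathsf{Tri}}

\title{Exact parallel Bruhat decomposition\\ in logarithmically many supersteps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bruhat decomposition in logarithmically many supersteps}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A bulk-synchronous parallel (BSP) algorithm is charged for its computation $W$, its communication $H$ and its number of supersteps $S$. Bruhat decomposition is the form of LU decomposition in which the matrix determines its own pivot positions. Evtushevskaya-Konovalova and Tiskin compute it for an $n\times n$ matrix on $p$ processors with $W=O(n^3/p)$, $H=O(n^2/p^\alpha)$, $S=O(p^\alpha)$, where $1/2\le\alpha\le2/3$. We show that in exact arithmetic, polynomially many supersteps are not needed. For $n\ge p$, any fixed $\varepsilon>0$ and any bilinear matrix multiplication algorithm of exponent $2<\omega\le3$, we obtain $W=O(n^\omega/p^{1-\varepsilon})$, $H=O(n^2/p^{2/\omega-\varepsilon})$ and $S=O(\log p)$. With Strassen's multiplication, all three costs improve at once. The matrix may be singular. The algorithm is deterministic over the rational, real and complex numbers (using conjugation), and Las Vegas randomised over an arbitrary field.
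\end{abstract}

\section{Introduction}

Every non-singular matrix factors as $U_1PU_2$, with upper-triangular $U_1,U_2$ and a unique permutation matrix $P$. This is its Bruhat decomposition. After reversing the order of the rows and inverting the triangular factors, the problem takes the form used in \cite{EKT}: given $A$, find a non-singular lower-triangular $L$ and a non-singular upper-triangular $U$ such that
\[
LAU=P.
\]
We also allow $A$ to be singular. Then $P$ is a \emph{subpermutation matrix}, that is, a zero-one matrix with at most one unit in each row and column.

The better of the two BSP algorithms of Evtushevskaya-Konovalova and Tiskin \cite{EKT} has the computation, communication and synchronisation costs
\begin{equation}\label{e-old}
W=O(n^3/p),\qquad H=O(n^2/p^\alpha),\qquad S=O(p^\alpha),\qquad \tfrac12\le\alpha\le\tfrac23 .
\end{equation}
Its synchronisation bound is never below $p^{1/2}$, and rises to $p^{2/3}$ when the communication is that of matrix multiplication. We reduce this bound to $O(\log p)$, independently of $n$.

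Fix a field $\F$ and a bilinear algorithm over $\F$ that multiplies $\beta\times\beta$ block matrices using $\beta^\omega$ block products, where $2<\omega\le3$. Field operations are exact and have unit cost.

\begin{theorem}\label{t-main}
Fix $\varepsilon>0$, and let $n\ge p\ge2$. A decomposition $LAU=P$ of any $n\times n$ matrix over $\F$ can be computed on $p$ processors with
\[
W=O\bigl(n^\omega/p^{1-\varepsilon}\bigr),\qquad
H=O\bigl(n^2/p^{2/\omega-\varepsilon}\bigr),\qquad
S=O(\log p).
\]
\begin{enumerate}
\item[(a)] If $\F$ is a subfield of $\mathbb C$ closed under conjugation, and conjugation is available as an operation, then the algorithm is deterministic.
\item[(b)] For arbitrary $\F$, the algorithm is Las Vegas: its output is always correct, and the bounds hold in expectation on every input.
\end{enumerate}
\end{theorem}

With classical multiplication, $\omega=3$, the bounds on $W$ and $H$ are within a factor $p^\varepsilon$ of the best ones in \eqref{e-old}. Thus the saving in synchronisation does not depend on fast multiplication. Strassen's algorithm \cite{Strassen} more than pays for the extra factor: taking $\omega=\log_2 7$, $\varepsilon=0.01$ and using $p\le n$, we get the following.

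\begin{corollary}
Under the assumptions of Theorem~\ref{t-main}, deterministically in case (a) and in expectation in case (b), Bruhat decomposition can be computed with
\[
W=O(n^{2.82}/p),\qquad H=O(n^2/p^{0.7}),\qquad S=O(\log p).
\]
\end{corollary}

The algorithm has two parts. In Section~\ref{s-red}, we compress a matrix into a family of block Toeplitz matrices, each with a description short enough for one processor. We prove that some member of the family retains nearly all of the rank. In Section~\ref{s-tile}, a recursion of constant depth recovers the remaining rank, then the matrix $P$, and finally the triangular factors.

We assume that $n$ and $p$ are powers of two. This is arranged by leaving fewer than half of the processors idle, padding $A$ with zeros at the bottom and on the right, and taking leading submatrices of the result. We also assume that $p$ exceeds a constant depending on $\varepsilon$, since a sequential algorithm suffices otherwise. The notation $\tilde O$ hides factors polynomial in $\log p$.

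\section{Existing work}\label{s-work}

Malaschonok \cite{Malaschonok} and Dumas, Pernet and Sultan \cite{DPS} show that a decomposition $LAU=P$ of any $m\times m$ matrix can be computed sequentially in time $O(m^\omega)$. The matrix $P$ has the following description.

\begin{definition}
The \emph{rank profile matrix} $P_A$ is the subpermutation matrix whose leading (top-left) submatrices have the same ranks as those of $A$. The positions of its units are the \emph{pivots} of $A$.
\end{definition}

This matrix exists and is unique; the pivot rows of $A$ are a basis of its row space, and the pivot columns are a basis of its column space \cite[Theorem~3, Lemma~6]{DPS}. If $r_{i,j}$ is the rank of the leading $i\times j$ submatrix of $A$, then
\begin{equation}\label{e-diff}
(P_A)_{i,j}=r_{i,j}-r_{i-1,j}-r_{i,j-1}+r_{i-1,j-1}.
\end{equation}
Multiplication by $L$ and $U$ preserves these ranks, so $LAU=P$ implies $P=P_A$.

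\begin{definition}
A \emph{generalised inverse} of $A$ is any matrix $A^-$ with $AA^-A=A$.
\end{definition}

For example, if $LAU=P$, one can take $A^-=UP^{\top}L$. If a rectangular matrix is padded with zeros, then the appropriate leading block of a generalised inverse of the padded matrix is a generalised inverse of the original one.

The trade-off \eqref{e-old} was obtained earlier by Tiskin \cite{Tiskin} for generic pairwise elimination. Solomonik et al.\ \cite{SCKD} prove a lower bound $HS=\Omega(n^2)$ for parallel schedules of standard elimination. That bound concerns a fixed dependency graph, which our algorithm does not follow.

Deterministic algorithms of polylogarithmic depth for inversion and rank are due to Csanky \cite{Csanky} and Mulmuley \cite{Mulmuley}; they use polynomially more work than matrix multiplication. Kaltofen and Pan \cite{KP} and Eberly \cite{Eberly} give randomised processor-efficient algorithms for linear systems, independent subsets and triangular factorisations. These results bound the depth in terms of $n$ and do not account for communication. In the congested clique, which corresponds to $p=n$, Le Gall \cite{LeGall} computes the rank and determinant over large finite fields, with randomisation, at the cost of $O(\log n)$ matrix products. His bound for inversion is polynomially larger.

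Two papers are closest to our method. Eberly et al.\ \cite{EGGSV} express the inverse of a randomly preconditioned matrix through two block Krylov matrices and a block Hankel matrix. We use a factorisation of this kind, but allow it to lose some rank. Villard \cite{Villard}, building on \cite{KV}, computes the characteristic polynomial without divisions in $O(n^\omega)$ operations. He generates the Krylov sequences of a homotopy through nested projections, keeping their terms exact while truncating their generating polynomials. Subsection~\ref{ss-seq} is a parallel implementation of his scheme. His paper does not treat depth or rank. It also reports a variant, communicated by Giesbrecht, that uses a nilpotent homotopy and Newton iteration, as we do. Our main additions are the bound on the total loss of rank in Lemma~\ref{l-loss} and the recursion that turns it into a Bruhat decomposition.

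\section{Bulk Synchronous Parallelism}

\subsection{The BSP model}

We use Valiant's model \cite{Valiant} in the version adopted in \cite{EKT}. There are $p$ processors with local memories, and a global memory that all of them can read and write. The input and output reside in global memory. A computation consists of $S$ supersteps separated by barriers, and data written in one superstep become available in the next. The cost $W$ is the sum, over the supersteps, of the largest number of operations made by a processor. The cost $H$ is the corresponding sum for words read and written. A word holds a field element or an integer of $O(\log n)$ bits. A machine with inverse bandwidth $g$ and barrier cost $l$ takes time $W+gH+lS$.

We need a set $\Sigma$ of $p^4$ non-zero field elements. In case (a), we take $\Sigma=\{1/2,1/3,\dots,1/(p^4+1)\}$. In case (b), any such set will do, and processors can sample from it uniformly. If $\F$ is too small, we work in an extension of degree $O(\log p)$, which multiplies $W$ and $H$ by $\tilde O(1)$. The set and the extension depend only on $\F$ and $p$, and are part of the description of the algorithm.

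Choose a constant $0<\eta\le\min(\varepsilon,1)/10$ with $1/\eta$ an integer. Let $q$ and $b$ be the largest powers of two not exceeding $p^\eta$ and $p^{\eta^2}$, respectively. Since $p$ is large,
\begin{equation}\label{e-par}
q\ge p^{\eta/2},\qquad b/2\ge p^{\eta^2/2},\qquad b\le q,\qquad q^2\le\sqrt p .
\end{equation}
We put $v=n^2p^{6\eta}$. This will bound the volume of data processed at any one time.

\subsection{BSP matrix multiplication}

\begin{definition}
A \emph{stage} is a computation of one of two kinds:
\begin{itemize}
\item $\nu$ independent products of $\mu\times\mu$ matrices, where $\nu\mu^2=O(v)$;
\item $O(v/\sigma)$ independent sequential \emph{tasks of size} $\sigma=O(v/p)$, each reading and writing $O(\sigma)$ words and running in time $\tilde O(\sigma n^{\omega-2})$.
\end{itemize}
\end{definition}

Adding or copying matrices of total volume $O(v)$ is a stage of the second kind. So is extracting submatrices given by index lists, where a task first reads its indices and then its entry. Rectangular products are padded to square ones. The following is a batched form of the usual BSP multiplication algorithm \cite{MT}.

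\begin{lemma}\label{l-stage}
A stage has costs $W=\tilde O(v^{\omega/2}/p)$, $H=O(v/p^{2/\omega})$, $S=O(1)$.
\end{lemma}

\begin{proof}
For a stage of the second kind, distribute the tasks evenly. Each processor handles $O(v/p)$ words, and $n^{\omega-2}v\le v^{\omega/2}$.

For a stage of the first kind, put $\mu_0=v^{1/2}/p^{1/\omega}$. We have $\mu_0^2\ge v/p\ge p$ and $\nu\mu^\omega\le(\nu\mu^2)^{\omega/2}=O(p\mu_0^\omega)$. The required bounds are $W=O(\mu_0^\omega)$ and $H=O(\mu_0^2)$. If $\mu\le\mu_0$, they follow by distributing whole products evenly.

Otherwise, unfold $j$ levels of the bilinear algorithm, where $j$ is least with $\mu/\beta^j\le\mu_0$. This gives $\nu\beta^{\omega j}=O(p)$ products of blocks of size $O(\mu_0)$, and each processor computes $O(1)$ of them. The linear combinations before and after these products act separately on each position within a block. They form $O(\nu\mu_0^2)$ independent jobs, each with $O(\beta^{\omega j})$ words and operations. An even distribution of the jobs costs $O(\mu_0^2+p)=O(\mu_0^2)$ per processor.
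\qed
\end{proof}

We use two standard facts \cite{GG}. A polynomial of degree $O(\delta)$ can be evaluated at, or interpolated from, $O(\delta)$ points in time $\delta\log^{O(1)}\delta$. Given the inverse of its constant term, a matrix power series can be inverted to order $\delta$ by Newton iteration, using $O(\log\delta)$ products of polynomial matrices of degree $O(\delta)$.

\begin{lemma}\label{l-poly}
Consider $\nu$ products of $\mu\times\mu$ matrices over $\F[z,t]$, of degrees less than $\delta_1$ in $z$ and $\delta_2$ in $t$. If $\delta_1,\delta_2=O(pq^2)$ and $\nu\mu^2\delta_1\delta_2=O(v)$, then they can be computed in $O(1)$ stages.
\end{lemma}

\begin{proof}
Evaluate on a $2\delta_1\times2\delta_2$ grid with coordinates in $\Sigma$, multiply the values, and interpolate. Evaluation and interpolation are done one variable at a time, by tasks of size $O(\delta_i)$, and $pq^2\le v/p$.
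\qed
\end{proof}

\section{Rank-reducing algorithm}\label{s-red}

In this section $A$ is an $m\times m$ matrix of rank $r$, where $m$ is a power of two and $n/\sqrt p<m\le n$. Our aim is to find a matrix $Q$ such that $A-AQA$ has rank at most $m/q^2$. Put
\[
k=pm^2/n^2,\qquad s=m/k,\qquad K=kq^2 .
\]
These are integer powers of two, since $1<k\le p$ and $s\ge n/p\ge1$. Note that
\begin{equation}\label{e-size}
sK=mq^2,\qquad s^2K=n^2q^2/p .
\end{equation}

\subsection{Krylov matrices}

Partition $m\times m$ matrices into blocks of size $s$, numbered from $0$ to $k-1$. Let $Z$ be the block shift, with identity blocks in positions $(i+1,i)$ and zeros elsewhere. Let $X$ be the last block row and $Y$ the first block column of the identity matrix. Fix a set $\Lambda\subseteq\Sigma$ of $K$ elements, and write
\[
G_\zeta=(I-\zeta Z)^{-1},\qquad \zeta\in\Lambda .
\]

\begin{definition}
An $m\times m$ matrix $C$ is \emph{good} for $A$ if $\rk(AG_\zeta CA)=r$ for all $\zeta\in\Lambda$.
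\end{definition}

The choice of $C$ is the only place where the algorithm uses conjugation or randomness.

\begin{lemma}\label{l-good}
In case (a), the conjugate transpose $C=A^*$ is good. In case (b), a matrix with independent uniform entries from $\Sigma$ is good with probability at least $1-K/(|\Sigma|-1)$.
\end{lemma}

\begin{proof}
(a) Suppose that $AG_\zeta A^*Ax=0$. Put $y=A^*Ax$ and $w=G_\zeta y$. Then $y^*w=0$ and $y=(I-\zeta Z)w$. Since $\|Z\|\le1$ and $0<\zeta<1$, the real part of $y^*w$ is at least $(1-\zeta)\|w\|^2$. Hence $w=0$, so $y=0$ and $Ax=0$.

(b) Write $A=A_1A_2$ with inner dimension $r$, and fix $\zeta$. It suffices that $(A_2G_\zeta)CA_1$ be non-singular. Multiplying by fixed non-singular $r\times r$ matrices, we may assume that $A_2G_\zeta$ contains the identity in some columns $\cI$, and $A_1$ contains it in some rows $\cJ$. The product is then the submatrix $C[\cI,\cJ]$ plus a matrix depending only on the other entries of $C$. Fix those entries. Row $i$ of the product lies in the span of the preceding rows with probability at most $|\Sigma|^{i-1-r}$. Summing over $1\le i\le r$ and over $\zeta$ gives the bound.
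\qed
\end{proof}

Let $B=CA$ and $B_\zeta=BG_\zeta$. Define Krylov matrices $\cX_\zeta$, with block rows $XG_\zeta B_\zeta^{\,i}$, and $\cY_\zeta$, with block columns $G_\zeta B_\zeta^{K-1-j}Y$, where $0\le i,j<K$. Then
\[
T_\zeta=\cX_\zeta B\,\cY_\zeta=\bigl(h_{K+i-j}(\zeta)\bigr)_{0\le i,j<K},
\qquad h_i(\zeta)=XG_\zeta B_\zeta^{\,i}Y,
\]
is block Toeplitz. By \eqref{e-size}, it is described by $O(n^2q^2/p)$ words. An individual $T_\zeta$ may have much smaller rank than $A$. The next lemma shows that this cannot happen for all $\zeta$ at once.

\begin{lemma}\label{l-loss}
If $C$ is good, then $\sum_{\zeta\in\Lambda}(r-\rk T_\zeta)\le mk$. In particular, $\rk T_\zeta\ge r-m/q^2$ for some $\zeta\in\Lambda$.
\end{lemma}

\begin{proof}
Goodness gives $\rk B=r$, so $\ker B=\ker A$ and $\rk(BG_\zeta B)=\rk(AG_\zeta B)=r$. Thus $\rk B_\zeta^2=\rk B_\zeta=r$, and $y\mapsto yB_\zeta$ is a bijection of the row space of $B_\zeta$.

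Let $V_\zeta$ consist of the vectors $y$ in that row space with $yB_\zeta^{\,i}Y=0$ for $0\le i<K$. The block columns of $B\cY_\zeta$ are $B_\zeta^KY,\dots,B_\zeta Y$, so
\[
\dim V_\zeta=r-\rk(B\cY_\zeta).
\]
To a tuple $(y_\zeta)$ in the external direct sum $\bigoplus_\zeta V_\zeta$, assign the triangular array of row vectors
\[
y_{e,j}=\sum_{\zeta\in\Lambda}\zeta^j\,y_\zeta B_\zeta^{\,e},\qquad 0\le j\le e<K .
\]
We call $e$ the level. This linear map is injective. Indeed, level $K-1$ determines all the vectors $y_\zeta B_\zeta^{K-1}$ through a non-singular Vandermonde system, and these determine the $y_\zeta$.

By the definition of $V_\zeta$ and the identity $B_\zeta(I-\zeta Z)=B$, every such array satisfies
\begin{equation}\label{e-array}
y_{e,j}Y=0\quad(j\le e),\qquad y_{e,j}-y_{e,j+1}Z=y_{e-1,j}B\quad(j<e).
\end{equation}
We bound the dimension of the solution space of \eqref{e-array} level by level. Suppose that a solution vanishes at all levels less than $e$. Then $y_{e,j}=y_{e,e}Z^{e-j}$, so level $e$ is determined by $y_{e,e}$. Moreover, $y_{e,e}Z^iY=0$ for $0\le i\le e$, which says that the first $\min(e+1,k)$ blocks of $y_{e,e}$ are zero. Level $e$ therefore contributes at most $s\max(k-e-1,0)$ to the dimension. Summing over $e$, we obtain
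\[
\sum_{\zeta}\bigl(r-\rk(B\cY_\zeta)\bigr)\le sk(k-1)/2\le mk/2 .
\]

The block columns of $(\cX_\zeta B)^\top$ are $(B^\top G_\zeta^\top)^iX^\top$ for $1\le i\le K$. The same argument, applied to $B^\top,Z^\top,X^\top$ with the blocks in reverse order, gives $\sum_\zeta(r-\rk(\cX_\zeta B))\le mk/2$. It remains to add the two bounds and use the Frobenius inequality $\rk T_\zeta\ge\rk(\cX_\zeta B)+\rk(B\cY_\zeta)-r$.
\qed
\end{proof}

\subsection{Block Toeplitz matrices}

Each $T_\zeta$ will be processed sequentially. Formulae for generalised inverses of block Toeplitz matrices are known \cite{Adukov}; we derive the version that we need from the following result on approximant bases \cite{GJV}, \cite[Theorem~1.2, Lemma~2.2]{JNV}.

Let $h\in\F[t]^{s\times s}$ have degree less than $2K$, and consider the module
\[
\mathcal M=\Bigl\{\tbinom uw\in\F[t]^{2s}:\ hu-w\equiv0\pmod{t^{2K}}\Bigr\}.
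\]
In time $s^\omega K\log^{O(1)}K$, one can compute deterministically a $2s\times2s$ matrix $\Pi$ whose columns form a basis of $\mathcal M$, have degrees $d_i\le2K$, and are \emph{reduced}. The last condition means that $\Pi\diag(t^{-d_i})$ is a polynomial in $1/t$ with a non-singular constant term.

\begin{lemma}\label{l-toep}
Let $T=(h_{K+i-j})_{0\le i,j<K}$ have blocks of size $s$. In sequential time $\tilde O(s^\omega K)$, one can compute $\rk T$ and the $O(s^2K)$ defining entries of two block Toeplitz matrices $T'$, $T''$, of sizes $sK\times2sK$ and $2sK\times sK$, such that $T'T''$ is a generalised inverse of $T$.
\end{lemma}

\begin{proof}
Compute $\Pi$ for $h=\sum_{i=1}^{2K-1}h_it^i$. Since $\Pi$ is reduced, every vector $x$ of Laurent polynomials satisfies
\begin{equation}\label{e-deg}
\deg(\Pi x)=\max_i(d_i+\deg x_i).
\end{equation}
The matrix $\tilde\Pi=t^{2K}\Pi^{-1}$ is polynomial, because $t^{2K}\F[t]^{2s}\subseteq\mathcal M$. It has degree at most $2K$, and is found by inverting $\Pi\diag(t^{-d_i})$ to order $2K+1$ in $1/t$. Let $\Pi_1$ be the first $s$ rows of $\Pi$, and $\tilde\Pi_2$ the last $s$ columns of $\tilde\Pi$.

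Identify $\F^{sK}$ with the vectors in $\F[t]^s$ of degree less than $K$. Then $Tu$ lists the coefficients of $t^K,\dots,t^{2K-1}$ in $hu$. Hence $Tu=y$ holds exactly when $u$ is the upper half of a vector of degree less than $K$ in the coset
\[
\tbinom0{-t^Ky}+\mathcal M=\Pi\bigl(-t^{-K}\tilde\Pi_2y+\F[t]^{2s}\bigr).
\]
The lower half of this vector is determined by $u$. For $y=0$, \eqref{e-deg} gives $\dim\ker T=\sum_i\max(K-d_i,0)$, and hence the rank.

For any $y$, \eqref{e-deg} shows that $-t^{-K}\Pi\,(\tilde\Pi_2y\bmod t^K)$ has the least degree in the coset. If $Tu=y$ is solvable, the upper half of this vector is therefore a solution. Let $T''$ be the map $y\mapsto\tilde\Pi_2y\bmod t^K$, and let $T'$ map a vector $x$ of degree less than $K$ to the coefficients of $t^K,\dots,t^{2K-1}$ in $-\Pi_1x$. Both maps are block Toeplitz, and $TT'T''T=T$.
\qed
\end{proof}

\subsection{Krylov sequences}\label{ss-seq}

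It would be too expensive to compute the blocks $h_i(\zeta)$ separately for each of the $K$ values of $\zeta$. We obtain all of them from one bivariate matrix fraction, constructed by Villard's scheme \cite{Villard}.

Put $M=Z+tB$. For a power of two $d\le k$, let $X_d$ consist of the block rows $d-1,2d-1,\dots,k-1$ of the identity matrix, and $Y_d$ of its block columns $0,d,\dots,k-d$. Thus $X_1=Y_1=I$, $X_k=X$ and $Y_k=Y$. Define the $(m/d)\times(m/d)$ series
\[
\Phi_d=X_d(I-zM)^{-1}Y_d=\sum_{i\ge0}X_dM^iY_d\,z^i .
\]
Its coefficient of $z^i$ has degree at most $i$ in $t$. If $d$ divides $d'$, then $\Phi_{d'}$ is a submatrix of $\Phi_d$. Let $\cR_d=\F[t]/(t^{2dq^2})$.

The next lemma solves a structured linear system by Newton iteration in $t$, an idea due to Pan \cite{Pan}. We apply the iteration to a factorisation into positive and negative powers of $z$.

\begin{lemma}\label{l-frac}
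Given $f=\Phi_d\bmod z^{2d}$, one can compute matrices $D,N$ over $\cR_d[z]$ such that $D(0)=I$, $\deg_zD\le d$, and
\begin{equation}\label{e-frac}
Y_dD=(I-zM)\Psi,\qquad N=X_d\Psi
\end{equation}
for some matrix $\Psi$ over $\cR_d[z]$ with $\deg_z\Psi<d$. This takes $O(\log p)$ additions, truncations and products of matrices of size $O(m/d)$ and degree $O(d)$ over $\cR_d[z]$.
\end{lemma}

\begin{proof}
For a Laurent polynomial in $z$, let $[\,\cdot\,]_+$ and $[\,\cdot\,]_-$ denote its parts with non-negative and negative exponents. Put
\[
\Gamma=\begin{pmatrix}z^dI&z^{1-d}f\\0&z^{-d}I\end{pmatrix},\qquad
\Gamma^{-1}=\begin{pmatrix}z^{-d}I&-z^{1-d}f\\0&z^dI\end{pmatrix}.
\]
All exponents of $z$ in these matrices lie in $[-d,d]$. We first find $F_+$, invertible over $\cR_d[z]$, and $F_-$, invertible over $\cR_d[z^{-1}]$, such that $F_-\Gamma F_+=I$.

Modulo $t$ we have $f\equiv z^{d-1}I+z^{2d-1}Z'$, where $Z'=X_dZ^{2d-1}Y_d$ is the block shift with $k/d$ blocks. Multiplying out shows that
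\[
F_-=\begin{pmatrix}I&0\\-z^{-d}I&I\end{pmatrix},\qquad
F_+=\begin{pmatrix}I&-Z'\\0&I\end{pmatrix}\begin{pmatrix}0&-I\\I&z^dI\end{pmatrix}
\]
is a solution modulo $t$. Suppose that $F_-\Gamma F_+=I+\Delta$ with $\Delta\equiv0\pmod{t^j}$. Make the replacements
\[
F_-\leftarrow(I-[\Delta]_-)F_-\bmod t^{2j},\qquad
F_+\leftarrow F_+(I-[\Delta]_+)\bmod t^{2j}.
\]
Now $F_-\Gamma F_+\equiv I\pmod{t^{2j}}$. The factors are unchanged modulo the nilpotent element $t$, so they remain invertible over their respective rings. Their degrees in $z$ stay bounded: modulo $t^{2j}$ we have $F_+\equiv\Gamma^{-1}F_-^{-1}$ and $F_-\equiv F_+^{-1}\Gamma^{-1}$, so their exponents lie in $[0,d]$ and $[-d,0]$. After $\log_2(2dq^2)=O(\log p)$ iterations, the factorisation holds over $\cR_d$.

Next, put $\gamma=z^{-d}\binom f0$ and compute the polynomial matrix $\binom E{D'}=-F_+[F_-\gamma]_+$. Since $\Gamma F_+=F_-^{-1}$, we have
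\[
\begin{pmatrix}f(I+zD')+z^{2d}E\\D'\end{pmatrix}
=z^d\Bigl(\gamma+\Gamma\tbinom E{D'}\Bigr)=z^dF_-^{-1}[F_-\gamma]_- .
\]
The left-hand side is polynomial, and the right-hand side has degree less than $d$. Let $N$ be the upper block, and let $D=I+zD'$. Then $\deg_zN<d$, $\deg_zD\le d$ and $\Phi_dD\equiv N\pmod{z^{2d}}$.

Finally, consider the series $\Psi=(I-zM)^{-1}Y_dD=\sum_i\Psi_iz^i$. It satisfies $\Psi_{d+i}=M^i\Psi_d$ for $i\ge0$, so the last congruence gives $X_dM^i\Psi_d=0$ for $0\le i<d$. The square matrix with block rows $X_dM^i$, $0\le i<d$, is a permutation matrix modulo $t$, and hence is invertible over $\cR_d$. Thus $\Psi_d=0$, so $\deg_z\Psi<d$ and $X_d\Psi=N$.
\qed
\end{proof}

\subsection{Reduction scheme}

\paragraph{1. Preconditioning.}
Choose $C$ as in Lemma~\ref{l-good} and compute $B=CA$.

\paragraph{2. Computing the fraction.}
Start with $d=1$ and $\Phi_1\bmod z^2=I+zM$. Apply Lemma~\ref{l-frac}. If $d<k$, put $d'=\min(dq,k)$ and expand $\Phi_d=ND^{-1}$ modulo $z^{2d'}$ over $\cR_d$. The true coefficients have degree less than $2d'\le2dq^2$ in $t$, so they are recovered exactly. Extract the submatrix $\Phi_{d'}\bmod z^{2d'}$ and repeat with $d'$ in place of $d$. The step ends with the matrices $D,N$ for $d=k$, over $\cR_k=\F[t]/(t^{2K})$.

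\paragraph{3. Choosing $\zeta$.}
Write $D=\sum_jD_jz^j$. Since $\deg_z\Psi<k$, we have $\sum_{j=0}^kM^{k-j}YD_j=0$. Modulo $t$, the term $j=0$ vanishes, and the matrices $Z^{k-j}Y$ for $j\ge1$ are distinct block columns of the identity. Hence $D\equiv I\pmod t$. Both $D(\zeta)$ and $I-\zeta M$ are therefore invertible over $\cR_k$. Substituting $z=\zeta$ into the polynomial identities \eqref{e-frac} gives
\[
N(\zeta)D(\zeta)^{-1}=X(I-\zeta Z-\zeta tB)^{-1}Y=\sum_{i<2K}\zeta^ih_i(\zeta)\,t^i .
\]
Evaluate $N$ and $D$ at all $\zeta\in\Lambda$. For each $\zeta$, one task recovers the blocks $h_i(\zeta)$ from this formula and applies Lemma~\ref{l-toep}. Select a value $\zeta$ for which $T=T_\zeta$ has the largest rank, and denote this rank by $\rho$.

\paragraph{4. Forming the residual.}
For the selected $\zeta$ only, compute $\cX_\zeta$ and $\cY_\zeta$ by repeatedly squaring $B_\zeta$ and doubling the number of known blocks. Write out $T,T',T''$ in full, and compute
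\[
T^-=T'T'',\qquad T^+=T^-TT^-,\qquad Q=\cY_\zeta T^+\cX_\zeta C,\qquad R=A-AQA .
\]

\paragraph{Summary.}
The scheme performs a block version of Wedderburn's rank reduction.

\begin{lemma}\label{l-red}
For every $C$, we have $\rk A=\rho+\rk R$. If $C$ is good, then $\rk R\le m/q^2$.
\end{lemma}

\begin{proof}
We have $TT^+T=T$ and $T^+TT^+=T^+$. Since $\cX_\zeta CA\cY_\zeta=T$, it follows that $QAQ=Q$, so $QA$ is idempotent. Its rank is at most $\rk T^+\le\rho$, and at least $\rho$ because $\cX_\zeta B(QA)\cY_\zeta=T$. The image of $I-QA$ thus has dimension $m-\rho$ and contains $\ker A$. Hence $R=A(I-QA)$ has rank $(m-\rho)-(m-r)=r-\rho$. The second claim follows from Lemma~\ref{l-loss}.
\qed
\end{proof}

\subsection{Cost analysis}

A \emph{batch} is a collection of $\nu$ matrices of the same size $m$, processed simultaneously. Its \emph{weight} is $\nu m^2$.

\begin{lemma}\label{l-cost}
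On a batch of weight $O(n^2p^{2\eta})$, with $n/\sqrt p<m\le n$, the reduction scheme takes $O(\log p)$ stages.
\end{lemma}

\begin{proof}
We have $\nu m^2q^4=O(v)$, so a stage can spend volume $O(m^2q^4)$ on each matrix. Step~1 takes $O(1)$ stages.

By \eqref{e-par}, step~2 visits $O(1/\eta)$ values of $d$. For each, it makes $O(\log p)$ operations on matrices of size $O(m/d)$, of degree $O(dq)$ in $z$ and $O(dq^2)$ in $t$. Such a matrix has $O(m^2q^3)$ coefficients, and $d\le p$, so Lemma~\ref{l-poly} applies.

In step~3, evaluation takes $O(s^2K)$ tasks of size $K\le pq^2$ per matrix. It is followed by $K$ tasks of size $s^2K$ and running time $\tilde O(s^\omega K)$, and by one task of size $K$ that selects $\zeta$. By \eqref{e-size}, all these sizes are $O(v/p)$, and their total is $O(s^2K^2)=O(m^2q^4)$.

In step~4, the non-zero entries of $G_\zeta$ are powers of $\zeta$, each computable in time $O(\log p)$. The rest of the step consists of $O(\log K)$ operations on matrices of size at most $2sK=2mq^2$.
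\qed
\end{proof}

\section{Tile-recursive algorithm}\label{s-tile}

We now describe three recursive procedures for $m\times m$ matrices:
\begin{itemize}
\item $\Inv$ returns a generalised inverse;
\item $\Piv$ returns the list of pivots;
\item $\Tri$ takes a matrix $A$ with non-zero leading principal minors, and returns the unique unit lower-triangular $L'$ for which $L'A$ is upper-triangular.
\end{itemize}
Each of them partitions a matrix into square tiles, whose number is a small power of $p$, and treats the tiles simultaneously.

\subsection{Tiles and pivots}

The first lemma finds the pivots in one tile without knowing those in any other. Its proof uses the rank formula for partitioned matrices of Marsaglia and Styan \cite{MS}, which we rederive.

\begin{lemma}\label{l-tile}
Let $\bigl(\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{smallmatrix}\bigr)$ be a leading submatrix of $A$, where $A_{22}$ is a $\mu\times\mu$ tile and the other blocks may be rectangular or empty. For any choice of generalised inverses, put
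\[
A'_{12}=(I-A_{11}A_{11}^-)A_{12},\qquad A'_{21}=A_{21}(I-A_{11}^-A_{11}),
\]
\[
A'_{22}=A_{22}-A_{21}A_{11}^-A_{12},\qquad
\hat A=\begin{pmatrix}0&(A'_{12})^-A'_{12}\\A'_{21}(A'_{21})^-&A'_{22}\end{pmatrix}.
\]
Then $\hat A$ has size $2\mu$, and the bottom-right quadrant of $P_{\hat A}$ equals the tile of $P_A$ in the position of $A_{22}$.
\end{lemma}

\begin{proof}
From the second block column subtract the first, multiplied on the right by $A_{11}^-A_{12}$. Then from the second block row subtract the first, multiplied on the left by $A_{21}A_{11}^-A_{11}A_{11}^-$. Since $A_{11}A_{11}^-A'_{12}=0$, the result is
\[
\begin{pmatrix}A_{11}&0\\0&0\end{pmatrix}+\begin{pmatrix}0&A'_{12}\\A'_{21}&A'_{22}\end{pmatrix}.
\]
Left multiplication by $\diag(A_{11}A_{11}^-,0)$ fixes the first summand and annihilates the second. So does right multiplication by $\diag(A_{11}^-A_{11},0)$. The summands thus have independent column spaces and independent row spaces, and their ranks add up. Moreover, $(A'_{12})^-A'_{12}$ has the same row space as $A'_{12}$, and $A'_{21}(A'_{21})^-$ has the same column space as $A'_{21}$. Hence the second summand has the same rank as $\hat A$.

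The argument remains valid if we keep only the first $x$ rows of the second block row and the first $y$ columns of the second block column, for any $0\le x,y\le\mu$. The corresponding leading submatrices of $A$ and $\hat A$ therefore differ in rank by the constant $\rk A_{11}$. This constant cancels in \eqref{e-diff}.
\qed
\end{proof}

The second lemma is a standard consequence of Gaussian elimination (compare \cite[Section~6]{DPS}). It reduces the triangular factors to an LU decomposition without pivoting.

\begin{lemma}\label{l-fac}
Let $(i_1,j_1),\dots,(i_r,j_r)$ be the pivots of $A$, with $i_1<\dots<i_r$, and let $\cI=(i_1,\dots,i_r)$, $\cJ=(j_1,\dots,j_r)$. Then $A[\cI,\cJ]=L_0U_0$ for a unique unit lower-triangular $L_0$ and non-singular upper-triangular $U_0$. Form $\bar L$ and $\bar U$ from identity matrices by setting
\[
\bar L[*,\cI]=A[*,\cJ]\,U_0^{-1},\qquad \bar U[\cJ,*]=L_0^{-1}A[\cI,*].
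\]
Then $\bar L$ is lower-triangular, $\bar U$ is upper-triangular, both are non-singular, and $A=\bar LP_A\bar U$.
\end{lemma}

\begin{proof}
Scan the rows from top to bottom. Whenever the current row is non-zero, select its leftmost non-zero entry, and clear the column below that entry by row operations. For the moment, let $(i_a,j_a)$ denote the selected positions. We obtain $A=\bar LA^\circ$, where $\bar L$ is unit lower-triangular and differs from the identity only in columns $\cI$. The rows of $A^\circ$ outside $\cI$ are zero. Row $i_a$ starts in column $j_a$ and vanishes in columns $j_1,\dots,j_{a-1}$.

Let $\bar U$ be the identity with row $j_a$ replaced by row $i_a$ of $A^\circ$, for all $a$. It is non-singular and upper-triangular, and $A=\bar LP\bar U$, where $P$ has its units in the selected positions. Hence $P=P_A$, and the selected positions are the pivots.

Finally, $A=\bar L[*,\cI]\,A^\circ[\cI,*]$. Restricting this identity to rows $\cI$, to columns $\cJ$, or to both, gives the stated formulae with $L_0=\bar L[\cI,\cI]$ and $U_0=A^\circ[\cI,\cJ]$. These matrices have the required triangular forms, and such a factorisation of a non-singular matrix is unique.
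\qed
\end{proof}

\subsection{Recursive scheme}

A call of size $m\le n/\sqrt p$ is a \emph{base call}. It is solved sequentially in time $O(m^\omega)$, by the algorithms quoted in Section~\ref{s-work} or, for $\Tri$, by block elimination. For $m>n/\sqrt p$ we proceed as follows. All tile sizes are integers by \eqref{e-par}.

\subsubsection{Procedure $\Inv$.}
After the rank has been reduced, we select spanning rows and columns by a two-round tournament, in the manner of \cite{CALU}.

\paragraph{1. Rank reduction.}
Compute $Q$ and $R=A-AQA$ as in Section~\ref{s-red}.

\paragraph{2. Selection within tiles.}
Partition $R$ into $q^2$ tiles of size $m/q$, and call $\Piv$ on all of them. For each horizontal strip of $q$ tiles, collect the pivot columns of its tiles into one matrix. For each vertical strip, collect the pivot rows in the same way.

\paragraph{3. Selection within strips.}
Pad these $2q$ matrices with zeros to size $m/q$, and call $\Piv$ on them. Let $\cI$ list the rows of $R$ that are pivot rows for the horizontal strips, and $\cJ$ the columns that are pivot columns for the vertical strips.

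If any call in step~2 or~3 returns more than $m/q^2$ pivots, the whole computation is \emph{aborted}. Up to padding, all these calls are made on submatrices of $R$. By Lemma~\ref{l-red}, this test therefore cannot fail when $C$ is good. When it does not fail, the collected matrices do fit into size $m/q$, and $|\cI|,|\cJ|\le m/q$.

\paragraph{4. Completion.}
Call $\Inv$ on $R_0=R[\cI,\cJ]$, padded to size $m/q$. Let $R^-$ contain $R_0^-$ in rows $\cJ$ and columns $\cI$, and zeros elsewhere. Return
\[
A^-=Q+(I-QA)R^-(I-AQ).
\]

To verify the result, note that the matrix collected from a horizontal strip has the same column space as the strip, and hence the same dependencies between rows. Thus the rows $\cI$ span the row space of $R$. Likewise, the columns $\cJ$ span its column space. Write $R=E_1R[\cI,*]=R[*,\cJ]E_2$. Then $R[*,\cJ]=E_1R_0$ and $R[\cI,*]=R_0E_2$, so
\[
RR^-R=E_1R_0R_0^-R_0E_2=E_1R_0E_2=R .
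\]
It follows that $AA^-A=AQA+RR^-R=A$. This argument does not require $C$ to be good.

\subsubsection{Procedure $\Piv$.}
Partition $A$ into $b^2$ tiles of size $m/b$. We apply Lemma~\ref{l-tile} to all of them at once.

\paragraph{1. Leading blocks.}
Call $\Inv$ on the $b^2$ matrices $A_{11}$, padded to size $m$. Compute $A'_{12},A'_{21},A'_{22}$.

\paragraph{2. Borders.}
Call $\Inv$ on the $2b^2$ matrices $A'_{12},A'_{21}$, padded to size $m$. Compute the matrices $\hat A$.

\paragraph{3. Pivots.}
Call $\Piv$ on the $b^2$ matrices $\hat A$ of size $2m/b$. Merge the pivots from their bottom-right quadrants into one list, ordered by rows.

\subsubsection{Procedure $\Tri$.}
We use the same partition and notation, but only for the $b$ diagonal tiles. Every non-empty block $A_{11}$ is now non-singular.

\paragraph{1. Block elimination.}
Call $\Inv$ on the blocks $A_{11}$, padded to size $m$. Let $\tilde L$ be the matrix whose block row for each tile is $(-A_{21}A_{11}^{-1},\ I,\ 0)$. Then $\tilde LA$ is block upper-triangular, with diagonal blocks $A'_{22}$. Their leading principal minors are ratios of those of $A$, and so are non-zero.

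\paragraph{2. Diagonal tiles.}
Call $\Tri$ on these $b$ blocks, obtaining $L'_1,\dots,L'_b$. Return $\diag(L'_1,\dots,L'_b)\tilde L$.

\paragraph{Summary.}
Given the $n\times n$ input $A$, call $\Piv$ to obtain $P=P_A$ and the lists $\cI,\cJ$ of Lemma~\ref{l-fac}. Call $\Tri$ on $\diag(A[\cI,\cJ],I)$, of size $n$. This yields $L_0^{-1}$, and then $U_0=L_0^{-1}A[\cI,\cJ]$. Invert $U_0$ by $\Inv$, and form $\bar L$ and $\bar U$. Two more calls of $\Inv$ give $L=\bar L^{-1}$ and $U=\bar U^{-1}$, with $LAU=P$. The formulae of Lemma~\ref{l-fac} show that these matrices have entries in $\F$, even if an extension field was used on the way.

\subsection{Cost analysis}

We now complete the proof of Theorem~\ref{t-main}. When a procedure runs on a batch, all calls made in the same step form a new batch. The table lists the batches generated by a non-base batch of size $m$, and bounds the ratio of each new weight to the old one.
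\begin{center}
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{llll}
\hline
Caller & New batches & Size & Weight ratio\\
\hline
$\Inv$ & two of $\Piv$, one of $\Inv$ & $m/q$ & $1$\\
$\Piv$ & two of $\Inv$ & $m$ & $2b^2$\\
 & one of $\Piv$ & $2m/b$ & $4$\\
$\Tri$ & one of $\Inv$ & $m$ & $b$\\
 & one of $\Tri$ & $m/b$ & $1$\\
\hline
\end{tabular}
\end{center}

First, we count the batches. Of any two consecutive calls in a chain of nested calls, at least one divides the size by $b/2\ge p^{\eta^2/2}$ or more. The size starts at $n$, and the recursion stops once it is at most $n/\sqrt p$. Hence the depth is $O(1/\eta^2)$. Each batch generates at most three others, so the total number of batches is bounded by a constant depending only on $\eta$. We execute them one at a time.

Next, we bound their weights. A ratio greater than $4$ occurs only on entering a non-base call of $\Inv$. Every such call divides the size by $q\ge p^{\eta/2}$ before recursing, so a chain contains at most $1/\eta$ of them. Every batch therefore has weight at most
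\[
n^2\cdot4^{O(1/\eta^2)}\cdot(2b^2)^{1/\eta}=O(n^2p^{2\eta}).
\]
This is why $b$ was chosen to be so much smaller than $q$.

It follows that Lemma~\ref{l-cost} applies to every rank reduction. The other work on a batch takes $O(1)$ stages:
\begin{itemize}
\item the matrix operations in $\Inv$ have volume proportional to the weight of its batch;
\item those in $\Piv$ and $\Tri$ have volume proportional to the weight of the batches of $\Inv$ that they generate;
\item the index lists of one matrix are processed by one task of size $O(mq)=O(v/p)$;
\item a base call is a task of size $m^2\le n^2/p$ and running time $O(m^\omega)$.
\end{itemize}
A complete run thus consists of $O(\log p)$ stages. By Lemma~\ref{l-stage}, and since $v=n^2p^{6\eta}$ and $\omega\le3$, its costs are
\[
W=\tilde O\bigl(n^\omega p^{9\eta}/p\bigr),\qquad
H=\tilde O\bigl(n^2p^{6\eta}/p^{2/\omega}\bigr),\qquad
S=O(\log p).
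\]
These estimates include the overhead of a field extension. As $\eta\le\varepsilon/10$, they imply the bounds of the theorem.

In case (a), every $C$ is good and the run is never aborted. In case (b), each rank reduction draws a fresh $C$. It is applied to a matrix with $m^2>n^2/p$, so the weight bound allows only $O(p^{1+2\eta})$ reductions in a run. Each has $K\le p^{1+2\eta}$. By Lemma~\ref{l-good}, the probability of an abort is $O(p^{2+4\eta}/p^4)=O(1/p)$. The processors learn of an abort by exchanging $p\le v/p$ flags, and then restart. A run that is not aborted is correct, and the expected number of runs is at most two. This proves Theorem~\ref{t-main}.\qed

\section{Conclusion}

For $n\ge p$ and in exact arithmetic, Bruhat decomposition can be computed in $O(\log p)$ supersteps, with computation and communication within a factor $p^\varepsilon$ of the usual bounds for BSP matrix multiplication. The problem is at least as hard as multiplication. Indeed, for
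\[
A=\begin{pmatrix}I&0&0\\A_2&I&0\\0&A_1&I\end{pmatrix}
\]
we have $P=I$, the factor $U=(LA)^{-1}$ is diagonal, and $UL=A^{-1}$ contains the block $A_1A_2$.

Our bounds are asymptotic. Their constants grow rapidly as $\varepsilon$ decreases, and we make no claim about numerical stability or the bit length of intermediate values. We leave open whether the factor $p^\varepsilon$ can be removed when only classical multiplication is used, whether the same bounds can be reached deterministically over finite fields, and whether $o(\log p)$ supersteps suffice at these computation and communication costs.

\begin{thebibliography}{99}

\bibitem{Adukov}
Adukov, V.M.: Generalized inversion of block Toeplitz matrices. Linear Algebra Appl. 274 (1998)

\bibitem{Csanky}
Csanky, L.: Fast parallel matrix inversion algorithms. SIAM J. Comput. 5(4) (1976)

\bibitem{DPS}
Dumas, J.-G., Pernet, C., Sultan, Z.: Fast computation of the rank profile matrix and the generalized Bruhat decomposition. J. Symbolic Comput. 83 (2017). arXiv:1601.01798

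\bibitem{Eberly}
Eberly, W.: Efficient parallel independent subsets and matrix factorizations. In: Proc. 3rd IEEE Symposium on Parallel and Distributed Processing (1991)

\bibitem{EGGSV}
Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., Villard, G.: Faster inversion and other black box matrix computations using efficient block projections. In: Proc. ISSAC (2007). arXiv:cs/0701188

\bibitem{EKT}
Evtushevskaya-Konovalova, I., Tiskin, A.: Communication-efficient parallel Bruhat decomposition. arXiv:2608.07724 (2026)

\bibitem{GG}
von zur Gathen, J., Gerhard, J.: Modern Computer Algebra, 3rd edn. Cambridge University Press (2013)

\bibitem{GJV}
Giorgi, P., Jeannerod, C.-P., Villard, G.: On the complexity of polynomial matrix computations. In: Proc. ISSAC (2003)

\bibitem{CALU}
Grigori, L., Demmel, J., Xiang, H.: CALU: a communication optimal LU factorization algorithm. SIAM J. Matrix Anal. Appl. 32(4) (2011)

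\bibitem{JNV}
Jeannerod, C.-P., Neiger, V., Villard, G.: Fast computation of approximant bases in canonical form. J. Symbolic Comput. 98 (2020). arXiv:1801.04553

\bibitem{KP}
Kaltofen, E., Pan, V.: Processor efficient parallel solution of linear systems over an abstract field. In: Proc. SPAA (1991)

\bibitem{KV}
Kaltofen, E., Villard, G.: On the complexity of computing determinants. Comput. Complexity 13 (2004)

\bibitem{LeGall}
Le Gall, F.: Further algebraic algorithms in the congested clique model and applications to graph-theoretic problems. In: Proc. DISC (2016). arXiv:1608.02674

\bibitem{Malaschonok}
Malaschonok, G.: Fast generalized Bruhat decomposition. In: Proc. CASC (2010)

\bibitem{MS}
Marsaglia, G., Styan, G.P.H.: Equalities and inequalities for ranks of matrices. Linear and Multilinear Algebra 2 (1974)

\bibitem{MT}
McColl, W.F., Tiskin, A.: Memory-efficient matrix multiplication in the BSP model. Algorithmica 24 (1999)

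\bibitem{Mulmuley}
Mulmuley, K.: A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. Combinatorica 7(1) (1987)

\bibitem{Pan}
Pan, V.: Parametrization of Newton's iteration for computations with structured matrices and applications. Comput. Math. Appl. 24(3) (1992)

\bibitem{SCKD}
Solomonik, E., Carson, E., Knight, N., Demmel, J.: Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. In: Proc. SPAA, pp. 307--318 (2014)

\bibitem{Strassen}
Strassen, V.: Gaussian elimination is not optimal. Numer. Math. 13 (1969)

\bibitem{Tiskin}
Tiskin, A.: Communication-efficient parallel generic pairwise elimination. Future Generation Computer Systems 23(2) (2007)

\bibitem{Valiant}
Valiant, L.G.: A bridging model for parallel computation. Commun. ACM 33(8) (1990)

\bibitem{Villard}
Villard, G.: On computing the determinant over a ring. arXiv:2611.07786 (2026)

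\end{thebibliography}
\end{document}
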